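# Farkas-type results for fractional programming problems with polynomial multipliers of nearly optimal degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the ratio of a convex function $f$ and a positive concave function $g$ is bounded below by a negative number $\lambda$ on a subset of $\mathbb R^n$ given by convex constraints. The known dual characterizations ask for separate multipliers for each affine majorant of $g$. Under a regularity condition and lower semicontinuity of $-g$, we show that the multipliers can be chosen as one polynomial in the coefficients of the majorant. This holds on every compact convex set of majorants having a relative margin $\varepsilon$, and the degree is $O(n\log(2n)/\sqrt\varepsilon)$ with an absolute constant. Suppose further that, on the feasible set, $g$ is the minimum of a compact convex family of affine functions not exceeding $\kappa g$. Then one polynomial of degree $O(n\log(2n)\max\{1,\sqrt{(\kappa-1)/\varepsilon}\})$ serves the whole family, at the price of a relative loss $\varepsilon$ in $\lambda$. For $n\ge5$ and small $\varepsilon$, both bounds are optimal up to a factor $O(\log n)$.

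**Key Words.** Farkas-type results, fractional programming, DC functions, conjugate duality, polynomial multipliers, barycentric coordinates

## 1 Introduction

A lower bound for a fractional program is usually established by exhibiting multipliers. Boţ, Hodrea and Wanka [2] characterized in this way the implication
$$x\in X,\ h(x)\leqq0\ \Rightarrow\ \frac{f(x)}{g(x)}\ge\lambda ,$$
where $X$, $f$ and $h$ are convex, and $g$ is concave and positive on the feasible set. For $\lambda\ge0$ their certificate is a single vector. For $\lambda<0$ the function $f-\lambda g$ is only a difference of convex (DC) functions, and the certificate is a family of multipliers, one for each $y^*\in\operatorname{dom}((-g)^*)$. Nothing is asserted about the dependence of the multipliers on $y^*$.

Our aim is to replace this family by one map of controlled complexity. We keep the hypotheses of [2], except that the constraint qualification is relaxed. We prove that the multipliers can be taken polynomial, of degree $O(n\log(2n)/\sqrt\varepsilon)$, on each compact convex set $Y$ with
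$$Y+\varepsilon(Y-Y)\subseteq\operatorname{epi}((-g)^*),\qquad 0<\varepsilon\le1 .$$
The conjugate inequality holds exactly on $Y$. The bound depends neither on the functions involved, nor on the number of constraints, nor on the shape of $Y$. The theorem of [2] for $\lambda<0$ is the case in which $Y$ is a point.

When a compact family of affine functions, all bounded by a multiple of $g$, represents $g$ on the feasible set, we also obtain a sequence of dual maximization problems. Their relative gap is $O(d^{-2})$ in the degree $d$. For closed data and a bounded feasible set, this second result needs no constraint qualification.

The approach rests on a geometric theorem. Every point of a compact convex set $Y$ is a convex combination of finitely many fixed points of $Y+\varepsilon(Y-Y)$, with weights which are polynomials of the above degree. We first construct weights which do this approximately, by locating the point on finer and finer scales. The error made on each scale is then corrected on the preceding one.

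The results of [2] were extended to DC data by Zhang and Cheng [19] and by Sun, Chai and Zeng [14]. Sun, Long and Tang [15] treated cone constraints under regularity conditions expressed by epigraphs (see also [5]). These works enlarge the class of problems for which multipliers exist separately for each value of the parameter, whereas we strengthen the conclusion.

Polynomial dependence on a parameter is a familiar device in robust optimization [1]. Barycentric coordinates on convex sets are constructed in [17]. Without a margin, only special polytopes admit polynomial ones, and these are classified in [18]. In approximation theory, the closest work known to us is that of Dai and Prymak [3], who construct localized polynomials on arbitrary convex bodies, with constants depending on the dimension. We know of no published degree bound of the kind proved here. Borrowed techniques are credited where they are used.

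Section 2 fixes the notation and the setting. Section 3 proves the geometric theorem, and Section 4 derives the Farkas-type results from it. Section 5 treats two special problems which yield lower bounds.

## 2 Notations and preliminaries

We write $\operatorname{ri}$, $\operatorname{co}$ and $\operatorname{coneco}$ for the relative interior, the convex hull and the generated convex cone. The indicator and support functions of a set $A$ are $\delta_A$ and $\sigma_A$. For a function $\varphi$ we put
$$\varphi_A^*(u)=\sup_{x\in A}\{u^Tx-\varphi(x)\},$$
and omit $A$ when it is the whole space. The componentwise order is denoted by $\leqq$, the Euclidean norm by $|\cdot|$, and the dual of a norm $\|\cdot\|$ by $\|\cdot\|_*$.

Degrees are total degrees. The letter $C$ stands for positive absolute constants which may change from line to line. By $\gamma$ we denote a standard Gaussian vector in $\mathbb R^N$.

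The first statement below is Pisier's estimate of the $K$-convexity constant, and the second is Gaussian concentration.

**Theorem 2.1** ([11, Chapter 2]) Let $\|\cdot\|$ be a norm on $\mathbb R^N$ and let $\varphi:\mathbb R^N\to\mathbb R^N$ be a Borel map with $\mathbb E\|\varphi(\gamma)\|^2\le1$. Then the matrix $S=\mathbb E[\varphi(\gamma)\gamma^T]$ satisfies $(\mathbb E\|S\gamma\|^2)^{1/2}\le C\log(2N)$.

**Theorem 2.2** ([9]) If $\varphi:\mathbb R^N\to\mathbb R$ is $L$-Lipschitz with respect to $|\cdot|$ and $\beta>0$, then
$$\mathbb P\big(\varphi(\gamma)>\mathbb E\varphi(\gamma)+L\sqrt{2\beta}\big)\le e^{-\beta}.$$

### General framework

Let $X\subseteq\mathbb R^n$ be nonempty and convex, let $f$ and $-g$ be proper convex functions on $\mathbb R^n$, and let $h:\mathbb R^n\to\mathbb R^m$ have convex components. We consider
$$(P)\qquad \inf_{x\in F}\frac{f(x)}{g(x)},\qquad F=\{x\in X:h(x)\leqq0\},$$
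and denote its value by $v(P)$. Throughout we assume that $F\cap\operatorname{dom}(f)\neq\emptyset$ and that $g>0$ on $F$.

The constraint qualification used in [2] for negative $\lambda$ is

$(\widetilde{CQ})$ there is $x'\in\operatorname{ri}(\operatorname{dom}(f))\cap\operatorname{ri}(X)$ with $h(x')\leqq0$ and $h_i(x')<0$ for each non-affine $h_i$.

The result to be improved is the following.

**Theorem 2.3** ([2, Theorems 4.6 and 4.8]) Let $\lambda<0$. The condition that for each $y^*\in\operatorname{dom}((-g)^*)$ there exist $x^*\in\mathbb R^n$ and $q\geqq0$ with
$$f^*(x^*)+\lambda(-g)^*(y^*)+(q^Th)^*_X(-x^*-\lambda y^*)\le0 \tag{1}$$
is equivalent to
$$-\lambda\operatorname{epi}((-g)^*)\subseteq\operatorname{epi}(f^*)+\operatorname{coneco}\Big(\bigcup_{i=1}^m\operatorname{epi}(h_i^*)\Big)+\operatorname{epi}(\sigma_X).\tag{2}$$
If $(\widetilde{CQ})$ holds and $-g$ is lower semicontinuous at each point of $F$, then both are equivalent to $v(P)\ge\lambda$.

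Instead of $(\widetilde{CQ})$ we only need

$(RC)$ for every $u\in\operatorname{dom}(f_F^*)$ there are $x^*\in\mathbb R^n$ and $q\geqq0$ with $f_F^*(u)=f^*(x^*)+(q^Th)_X^*(u-x^*)$.

This follows from $(\widetilde{CQ})$ by Lagrange duality and the formula for the conjugate of a sum [12, Theorems 28.2 and 16.4]. For closed data it is the usual closedness condition (cf. [5]).

## 3 Polynomial barycentric coordinates

This section is devoted to the proof of the following statement.

**Theorem 3.1** Let $Y$ be a compact convex set of dimension $N\ge1$ and let $0<\varepsilon\le1$. There are finitely many points $u_i\in Y+\varepsilon(Y-Y)$ and polynomials $\omega_i$ of degree at most $CN\log(2N)/\sqrt\varepsilon$ such that, for all $y\in Y$,
$$\omega_i(y)\ge0,\qquad\sum_i\omega_i(y)=1,\qquad\sum_i\omega_i(y)u_i=y .$$

Passing to the affine hull, we assume that $Y\subseteq\mathbb R^N$ has interior points. Put $B=Y-Y$ and $Y_\delta=Y+\delta B$.

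For $0<\delta\le1$, let $\mathcal S_\delta$ be the set of nonzero affine functions which are nonnegative on $Y_\delta$. They are positive on $Y$. For $y,z\in Y$ and $v\in\mathbb R^N$ define
$$\|v\|_{y,\delta}=\sup_{s\in\mathcal S_\delta}\frac{|\nabla s^Tv|}{s(y)},\qquad
\rho_\delta(y,z)=\sup_{s\in\mathcal S_\delta}\max\Big\{\frac{s(y)}{s(z)},\frac{s(z)}{s(y)}\Big\}.$$
The first expression is a norm, and $\log\rho_\delta$ is Thompson's metric.

**Lemma 3.2** Let $y,z\in Y$.

(a) One has $\rho_1\le2$, $\ \rho_{\delta/4}\le4\rho_\delta$ and $\|v\|_{y,\delta}\le\|v\|_{y,\delta/4}$. Moreover, $\|v\|_{y,\delta}\le1/\delta$ for $v\in B$.

(b) One has $\|v\|_{y,\delta}\le\rho_\delta(y,z)\|v\|_{z,\delta}$ and $\|z-y\|_{y,\delta}\le\rho_\delta(y,z)-1$. If $\|z-y\|_{y,\delta}\le1/2$, then $\rho_\delta(y,z)\le2$. If $\|v\|_{y,\delta}\le1$, then $y+v\in Y_\delta$.

(c) The members of $\mathcal S_{z,\delta}=\{s\in\mathcal S_\delta:s(z)=1\}$ map $Y$ into $[0,2/\delta]$. Every vector of norm at most $A$ in the dual of $\|\cdot\|_{z,\delta}$ has the form $t_1\nabla s_1-t_2\nabla s_2$ with $s_1,s_2\in\mathcal S_{z,\delta}$ and $t_1,t_2\in[0,A]$.

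**Proof.** Put $\operatorname{osc}s=\max_Ys-\min_Ys=\max_{v\in B}|\nabla s^Tv|$. A nonzero affine function $s$ lies in $\mathcal S_\delta$ exactly when
$$\min_Ys\ge\delta\operatorname{osc}s .$$
This gives $\rho_1\le2$, the bound on $B$ and the first claim of (c).

If $s\in\mathcal S_{\delta/4}$, then $\tilde s=s+\frac34\delta\operatorname{osc}s$ belongs to $\mathcal S_\delta$, and $s\le\tilde s\le4s$ on $Y$. Hence $\rho_{\delta/4}\le4\rho_\delta$. The comparison of the norms follows from $\mathcal S_\delta\subseteq\mathcal S_{\delta/4}$.

The last claim of (b) holds because $Y_\delta$ is an intersection of closed half-spaces. The other claims of (b) are immediate from the definitions.

Finally, $G=\{\nabla s:s\in\mathcal S_{z,\delta}\}$ is the polar of $z-Y_\delta$, so it is compact and convex. The dual unit ball is $\operatorname{co}(G\cup(-G))$, and (c) follows. $\square$

The next lemma uses Lewis' determinant argument [10] in the manner of Figiel and Tomczak-Jaegermann [6]. We add an operator norm term in order to control the tails.

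**Lemma 3.3** For every norm $\|\cdot\|$ on $\mathbb R^N$ and every $\beta\ge1$ there is an invertible matrix $M$ such that
$$\mathbb P\big(\|M\gamma\|>\tfrac1{64}\big)\le e^{-\beta},\qquad
\mathbb P\big(\|M^{-T}\gamma\|_*>CN(\log(2N)+\beta)\big)\le e^{-\beta}.$$

**Proof.** Consider the norm on $N\times N$ matrices
$$\alpha(S)=(\mathbb E\|S\gamma\|^2)^{1/2}+\sqrt\beta\max_{|u|\le1}\|Su\|,$$
and let $M$ maximize $|\det|$ on its unit ball. For $t>0$ we have
$$|\det(M+tS)|\le(1+t\alpha(S))^N|\det M| .$$
Differentiating at $t=0$ gives
$$\operatorname{tr}(M^{-1}S)\le N\alpha(S)\quad\text{for all }S.\tag{3}$$

Taking $S=xu^T$ in (3) yields $\|M^{-T}u\|_*\le N(1+\sqrt\beta)|u|$.

Next let $\varphi$ and $S$ be as in Theorem 2.1. The Cauchy–Schwarz inequality gives $\|Su\|\le|u|$ for all $u$, so by (3)
$$\mathbb E\big[\varphi(\gamma)^TM^{-T}\gamma\big]=\operatorname{tr}(M^{-1}S)\le N\big(C\log(2N)+\sqrt\beta\big).$$
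Taking the supremum over $\varphi$ shows that $\mathbb E\|M^{-T}\gamma\|_*$ obeys the same bound.

By Theorem 2.2, each of the inequalities
$$\|M\gamma\|\le\sqrt2,\qquad\|M^{-T}\gamma\|_*\le N\big(C\log(2N)+4\beta\big)$$
fails with probability at most $e^{-\beta}$. It remains to replace $M$ by $M/128$. $\square$

We also need two univariate polynomials. They come from the standard device of multiplying a Taylor polynomial by an amplified cutoff.

**Lemma 3.4** Let $L\ge1$, $\beta\ge1$ and $t\in\mathbb R$, and let $x$ range over $[0,L]$.

(a) There is a polynomial $H$ of degree at most $C\beta\sqrt L$ with $0\le H(x)\le1$ and $xH(x)\le400$, such that $H(x)\ge1-e^{-\beta}$ for $x\le8$.

(b) There is a complex polynomial $Q_t$ of degree at most $C(|t|+\beta)\sqrt L$ with $|Q_t(x)|\le1$, such that $|Q_t(x)-e^{\mathrm itx}|\le e^{-\beta}$ for $x\le8$.

**Proof.** Put $j=\lceil\sqrt L/10\rceil$ and $x=L\sin^2\theta$. The Fejér kernel
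$$p(x)=\frac{\sin^2(j\theta)}{j^2\sin^2\theta}=\frac1{j^2}\sum_{|l|<j}(j-|l|)\cos(2l\theta)$$
is a polynomial of degree $j-1$ in $x$, with $0\le p\le1$ and $xp(x)\le100$. From $1-\cos(2l\theta)\le2l^2\sin^2\theta$ we get
$$1-p(x)\le\frac{(j^2-1)x}{3L}.$$
Since $j=1$ or $j\le\sqrt L/5$, it follows that $1-p(x)\le1/8$ for $x\le8$.

Let $k=\lceil800e|t|+2\beta+2\rceil$ and
$$H=\sum_{l=k}^{2k}\binom{2k}{l}p^l(1-p)^{2k-l}.$$
Then $0\le H\le1$. The union bound gives $H\le(4p)^k$ and $1-H\le(4(1-p))^k$. Consequently $xH\le400$ and $x^kH\le400^k$, while $1-H\le2^{-k}$ for $x\le8$. With $t=0$ this proves (a).

Let $R$ be the Taylor polynomial of degree $k-1$ of $e^{\mathrm itx}$ at $0$. On $[0,L]$,
$$H(x)\,|R(x)-e^{\mathrm itx}|\le H(x)\Big(\frac{e|t|x}{k}\Big)^k\le2^{-k}.$$
Thus $Q_t=HR/(1+2^{-k})$ has modulus at most $1$. For $x\le8$ it differs from $e^{\mathrm itx}$ by at most $3\cdot2^{-k}\le e^{-\beta}$. $\square$

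Probabilistic language is convenient for what follows. An *experiment of degree $d$* is a family $(\mu_y)_{y\in Y}$ of Borel probability measures on $\mathbb R^N$ such that $y\mapsto\int\varphi\,d\mu_y$ is a polynomial of degree at most $d$ for every bounded Borel function $\varphi$.

Applying a Borel map, independent of $y$, to the outcome does not raise the degree. If an experiment with finitely many outcomes is followed by another one, chosen according to the first outcome, then the degrees add.

The next lemma recovers $y$ from the phases $e^{\mathrm ia^Ty}$ by a Fourier transform. This idea also underlies Jordan's gradient estimation [8].

**Lemma 3.5** Let $z\in Y$, $0<\delta\le1$ and $\beta\ge1$. There are a centered Gaussian vector $\xi$ with
$$\mathbb P\big(\|\xi\|_{z,\delta}>\tfrac1{64}\big)\le e^{-\beta}$$
and an experiment $(\mu_y)$ of degree at most $CN(\log(2N)+\beta)/\sqrt\delta$ with the following property. Whenever $\rho_\delta(y,z)\le8$,
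$$|\mu_y(D)-\mathbb P(y+\xi\in D)|\le e^{-\beta}\quad\text{for all Borel sets }D .$$

**Proof.** Put $\beta'=2\beta+4$. Apply Lemma 3.3 to $\|\cdot\|_{z,\delta}$ and $\beta'$, and set $\xi=M\gamma$. Let $\psi$ be the square root of the density of $\frac12M^{-T}\gamma$. For a number $A\le CN(\log(2N)+\beta)$ we have
$$\int_{\|a\|_*>A}\psi(a)^2\,da\le e^{-\beta'}.$$
We use the unitary Fourier transform $\widehat\varphi(u)=(2\pi)^{-N/2}\int\varphi(a)e^{-\mathrm ia^Tu}da$. The squared modulus of the transform of $a\mapsto\psi(a)e^{\mathrm ia^Ty}$ is the density of $y+\xi$.

For $\|a\|_*\le A$ write $a=t_1\nabla s_1-t_2\nabla s_2$ as in Lemma 3.2(c). Using Lemma 3.4(b) with $L=2/\delta$ and $\beta'$, define
$$P_a(y)=e^{\mathrm i(a^Tz-t_1+t_2)}\,Q_{t_1}(s_1(y))\,Q_{-t_2}(s_2(y)).$$
This polynomial has degree at most $C(A+\beta)/\sqrt\delta$, and $|P_a|\le1$ on $Y$. If $\rho_\delta(y,z)\le8$, then $s_1(y)\le8$ and $s_2(y)\le8$, so
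$$|P_a(y)-e^{\mathrm ia^Ty}|\le2e^{-\beta'}.$$

To secure measurability in $a$, divide the ball $\|a\|_*\le A$ into finitely many Borel sets and use on each of them the polynomial attached to one of its points. By uniform continuity, the error stays below $3e^{-\beta'}$ if these sets are small enough. Put $P_a=0$ outside the ball, and let $\psi_y(a)=\psi(a)P_a(y)$.

For every $y\in Y$ we have $\|\psi_y\|_{L^2}\le1$. Let $\mu_y$ be the measure with density $|\widehat{\psi_y}|^2$, completed to a probability measure by an atom at $z$. The density is a polynomial in $y$ with integrable coefficients. Hence $(\mu_y)$ is an experiment of the required degree.

For $\rho_\delta(y,z)\le8$,
$$\int|\psi_y(a)-\psi(a)e^{\mathrm ia^Ty}|^2da\le9e^{-2\beta'}+e^{-\beta'}\le2e^{-\beta'}.$$
By Plancherel's theorem and the Cauchy–Schwarz inequality, $|\widehat{\psi_y}|^2$ and the density of $y+\xi$ differ in $L^1$ by at most $2\sqrt2e^{-\beta'/2}\le e^{-\beta}/2$. The mass of the atom obeys the same bound, which proves the claim. $\square$

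We now iterate this lemma. As in phase estimation [7], the coarse scales are cheap, so they can be treated with higher confidence.

**Lemma 3.6** Let $\delta=4^{-K}$ with an integer $K\ge0$, and let $\beta\ge1$. There is an experiment of degree at most $CN(\log(2N)+\beta)/\sqrt\delta$ whose outcome $z$ lies in a finite subset of $Y$ and satisfies, for every $y\in Y$,
$$\mathbb E_y\big[\rho_\delta(y,z)\,\mathbf 1_{\{\rho_\delta(y,z)>2\}}\big]\le4e^{-\beta}.$$

**Proof.** Put $\delta_k=4^{-k}$ and $\beta_k=\beta+5(K-k+1)$. By compactness and Lemma 3.2(a), there is a finite set $Z\subseteq Y$ such that each $y\in Y$ has some $y'\in Z$ with $\|y'-y\|_{y,\delta}\le1/512$.

Fix $z_0\in Z$. For $k=1,\dots,K$ perform the experiment of Lemma 3.5 for $(z_{k-1},\delta_k,\beta_k)$, and call its outcome $U_k$. Let $z_k$ minimize $\|z'-U_k\|_{z_{k-1},\delta_k}$ over
$$\{z'\in Z:\rho_{\delta_k}(z',z_{k-1})\le16\},$$
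ties being broken by a fixed order. The final outcome is $z=z_K$. The degree is at most
$$\sum_{k=1}^KCN(\log(2N)+\beta_k)2^k\le CN(\log(2N)+\beta)2^K .$$

Fix $y$ and write $R_k=\rho_{\delta_k}(y,z_k)$. By Lemma 3.2(a), we always have $R_0\le2$ and $R_k\le64R_{k-1}$.

Suppose that $R_{k-1}\le2$. Then $\rho_{\delta_k}(y,z_{k-1})\le8$. So, with conditional probability at least $1-2e^{-\beta_k}$,
$$\|U_k-y\|_{z_{k-1},\delta_k}\le\tfrac1{64}.$$
The point $y'$ competes in the minimization, because $\rho_{\delta_k}(y',y)\le2$. It satisfies $\|y'-y\|_{z_{k-1},\delta_k}\le1/64$. On the above event we therefore obtain $\|z_k-y\|_{z_{k-1},\delta_k}\le3/64$. Hence $\|z_k-y\|_{y,\delta_k}\le3/8$ and $R_k\le2$.

Thus $k$ is the first index with $R_k>2$ with probability at most $2e^{-\beta_k}$, and in that case $R_K\le2\cdot64^{K-k+1}$. The expectation in question is at most
$$4e^{-\beta}\sum_{l\ge1}(64e^{-5})^l\le4e^{-\beta}.\qquad\square$$

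To make a later correction possible, the weights will depend on an additional displacement $v$. A *scheme of degree $d$* consists of finitely many nodes $u_i\in\mathbb R^N$ and weights $\omega_i(y,v)$ which are polynomials of degree at most $d$ in $y$ and are affine in $v$. It is *valid at $(y,v)$* if the weights are nonnegative there and sum to $1$. Its *error* is
$$\Delta(y,v)=\sum_i\omega_i(y,v)u_i-y-v .$$
We put $\eta=1/(3200N)$.

**Lemma 3.7** Let $\delta=4^{-K}$ with an integer $K\ge0$. There is a scheme of degree at most $CN\log(2N)/\sqrt\delta$, with nodes in $Y_{2\delta}$, which has the following property. Whenever $y\in Y$ and $\|v\|_{y,\delta}\le2\eta$, it is valid at $(y,v)$ and
$$\|\Delta(y,v)\|_{y,\delta}\le\eta/7 .$$

**Proof.** We omit the index $\delta$ from the norms. Define $\beta$ by $34e^{-\beta}=\eta/7$, so that $1\le\beta\le C\log(2N)$.

*Construction.* First obtain $z$ from Lemma 3.6. Then obtain $U$ from the experiment of Lemma 3.5 for $(z,\delta,\beta)$.

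Choose $s_1,\dots,s_N\in\mathcal S_{z,\delta}$ maximizing $|\det(\nabla s_1,\dots,\nabla s_N)|$, and let $b_1,\dots,b_N$ be the basis dual to these gradients. By Cramer's rule, $\|b_l\|_z\le1$. Take $H$ from Lemma 3.4(a) with $L=2/\delta$. Given $z$, and independently of $U$, let $J$ take the value $\pm b_l/4$ with probability
$$\frac{1\pm4N\,H(s_l(y))\,\nabla s_l^Tv}{2N},\qquad l=1,\dots,N.$$
These numbers sum to $1$. They are nonnegative since
$$H(s_l(y))\,|\nabla s_l^Tv|\le H(s_l(y))\,s_l(y)\,\|v\|_y\le800\eta=\frac1{4N}.$$

Set $V=U+J$ if $U+J\in Y_\delta$ and $\|U+J-z\|_z\le2$. Otherwise set $V=z$. In both cases $V\in Y_\delta$.

Take a polytope containing $Y_\delta$ and contained in $Y_{2\delta}$, with vertices $u_i$. A triangulation provides Borel functions $\theta_i\ge0$ on it with $\sum_i\theta_i(u)=1$ and $\sum_i\theta_i(u)u_i=u$. The weights
$$\omega_i(y,v)=\mathbb E\,\theta_i(V)$$
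form a valid scheme of the stated degree. Its error is $\mathbb EV-y-v$.

*The error.* Condition first on a value of $z$ with $\rho_\delta(y,z)\le2$. Then $s_l(y)\le2$ for all $l$. Since $\mathbb E[J\mid z]=\sum_lH(s_l(y))(\nabla s_l^Tv)b_l$, we get
$$\|\mathbb E[J\mid z]-v\|_z\le4N\eta e^{-\beta}\le e^{-\beta}.$$

We have $\|y-z\|_z\le1$, so $\|V-y\|_z\le3$ whatever the value of $U$. By Lemma 3.5, replacing $U$ by $y+\xi$ therefore changes the conditional mean of $V$ by at most $6e^{-\beta}$ in $\|\cdot\|_z$.

After this replacement, consider the event $\|\xi\|_z\le1/64$. On it $\|\xi+J\|_y<1$ and $\|y+\xi+J-z\|_z<2$, so that $V-y-J=\xi$. By symmetry, this event contributes nothing to the mean of $V-y-J$. Its complement contributes at most $4e^{-\beta}$ in norm. Adding the three estimates, we find
$$\|\mathbb E[V\mid z]-y-v\|_y\le2\,\|\mathbb E[V\mid z]-y-v\|_z\le22e^{-\beta}.$$

For an arbitrary $z$, Lemma 3.2(b) gives
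$$\|V-y-v\|_y\le2\rho_\delta(y,z)+(\rho_\delta(y,z)-1)+1=3\rho_\delta(y,z).$$
By Lemma 3.6, the values of $z$ with $\rho_\delta(y,z)>2$ contribute at most $12e^{-\beta}$. Altogether $\|\Delta(y,v)\|_y\le34e^{-\beta}=\eta/7$. $\square$

**Proof of Theorem 3.1.** For $u\in\mathbb R^N$ put $t(u)=\min\{t\ge0:u\in Y+tB\}$. We call $\sum_i\omega_i(y,v)t(u_i)$ the *cost* of a scheme at $(y,v)$. Let $\mathcal L_k$ be the scheme of Lemma 3.7 for $\delta_k=4^{-k}$, and let $\Delta_k$ be its error.

*Step 1: an exact scheme of large cost.* Fix $y_0\in Y$. Choose $b_1,\dots,b_N\in B$ with maximal absolute determinant. The corresponding coordinate functionals $c_l$ satisfy $|c_l|\le1$ on $B$. Let $\mathcal M_{-1}$ have the nodes $y_0\pm2Nb_l$ and the weights
$$\frac{1\pm c_l(y+v-y_0)/2}{2N}.$$
Its degree is $1$ and its error is zero.

If $\|v\|_{y,1}\le1/2$, then $y\pm2v\in Y+B$. Thus $4v\in3B$ and $y+v-y_0\in2B$. Hence $\mathcal M_{-1}$ is valid at such $(y,v)$, with cost at most $2N$.

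*Step 2: lowering the cost.* For $k\ge0$ we construct a scheme $\mathcal M_k$ which is valid, has error zero and has cost at most $4\delta_k$ whenever $y\in Y$ and $\|v\|_{y,\delta_k}\le\eta$. Put $\tau_0=1/(2N)$ and $\tau_k=1/8$ for $k\ge1$. Define the mixture
$$\mathcal M_k(y,v)=(1-\tau_k)\,\mathcal L_k\Big(y,\frac v{1-\tau_k}\Big)+\tau_k\,\mathcal M_{k-1}(y,v'),$$
where
$$v'=-\frac{1-\tau_k}{\tau_k}\,\Delta_k\Big(y,\frac v{1-\tau_k}\Big).$$

Lemma 3.7 applies to the first term because $\tau_k\le1/2$. For $k=0$ it gives $\|v'\|_{y,1}\le2N\eta/7\le1/2$. For $k\ge1$ it gives
$$\|v'\|_{y,\delta_{k-1}}\le\|v'\|_{y,\delta_k}\le\eta .$$
So Step 1 or the induction hypothesis applies to the second term, and $\mathcal M_k$ is valid. Its error is zero by the choice of $v'$.

The cost of $\mathcal M_0$ is at most $2+2N\tau_0=3$. For $k\ge1$ the cost is at most
$$\tfrac78\cdot2\delta_k+\tfrac18\cdot4\delta_{k-1}\le4\delta_k .$$

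Since $\mathcal M_{k-1}$ is affine in its second argument, $\mathcal M_k$ is again a scheme, and
$$\deg\mathcal M_k\le\deg\mathcal M_{k-1}+\deg\mathcal L_k .$$
Summing a geometric series, we obtain $\deg\mathcal M_k\le CN\log(2N)2^k$.

*Step 3: moving the nodes.* Let $K$ be minimal with $4\delta_K\le\varepsilon$, so that $2^K\le4/\sqrt\varepsilon$. Let $\omega_i(y)$, $i\ge1$, be the weights of $\mathcal M_K(y,0)$. Write its nodes as $p_i+t_iv_i$, where $p_i\in Y$, $v_i\in B$ and $t_i$ is the value of $t(\cdot)$ at the node. Put
$$\pi_j=\frac{t_j\omega_j}{\varepsilon}\quad(j\ge1),\qquad\pi_0=1-\sum_{j\ge1}\pi_j,\qquad v_0=0 .$$
By the cost estimate, all $\pi_j$ are nonnegative on $Y$.

The points $p_i+\varepsilon v_j$ lie in $Y+\varepsilon B$. With the weights $\omega_i\pi_j$, which sum to $1$, their barycenter is
$$\sum_i\omega_i(y)p_i+\sum_{j\ge1}\omega_j(y)t_jv_j=y .$$
The degree has at most doubled, and the theorem is proved. $\square$

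**Corollary 3.8** Let $Y\subseteq\mathbb R^k$ and $\varepsilon$ be as in Theorem 3.1. Let $Z\subseteq\mathbb R^k\times\mathbb R^l$ be a convex set whose projection on $\mathbb R^k$ contains $Y+\varepsilon(Y-Y)$. Then there is a polynomial map $\zeta$ of degree at most $CN\log(2N)/\sqrt\varepsilon$ with $(y,\zeta(y))\in Z$ for all $y\in Y$.

**Proof.** Choose $\zeta_i$ with $(u_i,\zeta_i)\in Z$ and put $\zeta=\sum_i\omega_i\zeta_i$. $\square$

When $Y$ is a point, the same conclusion holds with a constant map.

## 4 The case $\lambda<0$

Put $E=\operatorname{epi}((-g)^*)$. To $w=(y^*,r)\in\mathbb R^{n+1}$ we attach the affine function $\ell_w(x)=r-y^{*T}x$. Then $w\in E$ if and only if $\ell_w\ge g$ on $\mathbb R^n$. If $-g$ is lower semicontinuous at $x$, the biconjugate theorem gives
$$g(x)=\inf_{w\in E}\ell_w(x)=\inf_{w\in\operatorname{ri}(E)}\ell_w(x).\tag{4}$$

Define
$$\Gamma_\lambda(w,x^*,q)=f^*(x^*)+\lambda r+(q^Th)^*_X(-x^*-\lambda y^*).$$
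This is a supremum of affine functions of $(w,x^*,q)$. Therefore
$$Z_\lambda=\{(w,x^*,q):q\geqq0,\ \Gamma_\lambda(w,x^*,q)\le0\}$$
is closed and convex.

**Definition 4.1** A *certificate of level $\lambda$ on $Y\subseteq\mathbb R^{n+1}$* is a map $w\mapsto(x^*(w),q(w))$ such that $(w,x^*(w),q(w))\in Z_\lambda$ for all $w\in Y$.

We first record the standard duality facts for a fixed $w$.

**Lemma 4.2** (a) If $(w,x^*,q)\in Z_\lambda$, then $f-\lambda\ell_w+q^Th\ge0$ on $X$. In particular, $f\ge\lambda\ell_w$ on $F$.

(b) If $(RC)$ holds and $f\ge\lambda\ell_w$ on $F$, then $(w,x^*,q)\in Z_\lambda$ for some $(x^*,q)$.

(c) The conclusion of (b) holds without $(RC)$ if $f$ is lower semicontinuous, $X$ is closed, $F$ is bounded and $\inf_F(f-\lambda\ell_w)>0$.

**Proof.** Part (a) follows by estimating both conjugates from below at the same point $x\in X\cap\operatorname{dom}(f)$. Part (b) follows from the identity
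$$f_F^*(-\lambda y^*)+\lambda r=-\inf_F(f-\lambda\ell_w).\tag{5}$$

For (c), consider the convex function
$$\varphi(u)=\inf_{x^*\in\mathbb R^n,\ q\geqq0}\{f^*(x^*)+(q^Th)^*_X(u-x^*)\}.$$
Since the data are closed, $\varphi^*=f+\sup_{q\geqq0}(q^Th+\delta_X)=f+\delta_F$. So $\varphi^{**}=f_F^*$, and this function is finite everywhere because $F$ is compact. A convex function whose closure is finite everywhere coincides with that closure. Hence $\varphi=f_F^*$, and (5) gives $\varphi(-\lambda y^*)+\lambda r<0$. $\square$

We can now state the main result.

**Theorem 4.3** There is an absolute constant $C_1$ with the following property. Let $\lambda<0$, let $(RC)$ hold, and let $-g$ be lower semicontinuous at each point of $F$. Then the following assertions are equivalent:

(i) $x\in X,\ h(x)\leqq0\ \Rightarrow\ f(x)/g(x)\ge\lambda$;

(ii) for every nonempty compact convex set $Y$ and every $\varepsilon\in(0,1]$ with $Y+\varepsilon(Y-Y)\subseteq E$, there is a polynomial certificate of level $\lambda$ on $Y$ of degree at most
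$$C_1\,\frac{n\log(2n)}{\sqrt\varepsilon};$$

(iii) there is a real-analytic certificate of level $\lambda$ on $\operatorname{ri}(E)$.

**Proof.** Assume (i). For $w\in E$ we have $f\ge\lambda g\ge\lambda\ell_w$ on $F$. By Lemma 4.2(b), the projection of $Z_\lambda$ contains $E$. Since $\dim Y\le n+1$, Corollary 3.8 yields (ii).

To derive (iii) from (i), we use maximum entropy weights (cf. [13]). Identify the affine hull of $E$ with $\mathbb R^N$. Take a sequence $(w_i)$ which is dense in $\operatorname{ri}(E)$, and choose $\zeta_i=(x_i^*,q_i)$ with $(w_i,\zeta_i)\in Z_\lambda$. Put
$$c_i=\frac{2^{-i}e^{-|w_i|^2}}{1+|\zeta_i|}.$$
The series $\sum_ic_ie^{\theta^Tw_i}$ and $\sum_ic_ie^{\theta^Tw_i}\zeta_i$ converge locally uniformly for $\theta\in\mathbb C^N$. Thus
$$\Lambda(\theta)=\log\sum_ic_ie^{\theta^Tw_i}$$
is real-analytic on $\mathbb R^N$. Its Hessian is a covariance matrix, and it is positive definite because the $w_i$ span $\mathbb R^N$ affinely.

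Each $w\in\operatorname{ri}(E)$ is interior to the convex hull of finitely many $w_i$, so $\Lambda(\theta)-\theta^Tw$ is coercive. The equation $\nabla\Lambda(\theta)=w$ therefore has a unique solution $\theta(w)$, which is analytic by the inverse function theorem. The positive numbers
$$\omega_i(w)=c_i\exp\big(\theta(w)^Tw_i-\Lambda(\theta(w))\big)$$
sum to $1$ and satisfy $\sum_i\omega_i(w)w_i=w$. Since $Z_\lambda$ is closed and convex, $\sum_i\omega_i(w)\zeta_i$ is the required certificate.

Conversely, (ii) may be applied to one-point sets. So each of (ii) and (iii) provides multipliers at every $w\in\operatorname{ri}(E)$. Lemma 4.2(a) and (4) then give $f\ge\lambda g$ on $F$, which is (i). $\square$

**Remark** Every nonempty compact convex subset of $\operatorname{ri}(E)$ is admissible in (ii) for some $\varepsilon$. For the one-point sets $Y=\{(y^*,(-g)^*(y^*))\}$, assertion (ii) is exactly the solvability of (1).

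The equivalence can also be read as a theorem of the alternative.

**Corollary 4.4** Under the hypotheses of Theorem 4.3, exactly one of the following holds:

(I) the system $x\in X$, $h(x)\leqq0$, $f(x)/g(x)<\lambda$ is solvable;

(II) there is a real-analytic certificate of level $\lambda$ on $\operatorname{ri}(E)$.

In terms of epigraphs, the inclusion (2) admits a polynomial splitting.

**Theorem 4.5** Under the hypotheses of Theorem 4.3, assertion (i) is equivalent to the following one. For all $Y$ and $\varepsilon$ as in (ii), there are polynomial maps $A_1,A_2,A_3$ of degree at most $C_1n\log(2n)/\sqrt\varepsilon$ such that, for all $w\in Y$,
$$-\lambda w=A_1(w)+A_2(w)+A_3(w),$$
$$A_1(w)\in\operatorname{epi}(f^*),\qquad A_2(w)\in\operatorname{coneco}\Big(\bigcup_{i=1}^m\operatorname{epi}(h_i^*)\Big),\qquad A_3(w)\in\operatorname{epi}(\sigma_X).$$

**Proof.** By Lemma 4.2, (4) and the first part of Theorem 2.3, assertion (i) is equivalent to (2). The quadruples $(w,A_1,A_2,A_3)$ satisfying the displayed relations form a convex set, and (2) says that its projection contains $E$. Corollary 3.8 gives the polynomial maps. For the converse, take one-point sets $Y$. $\square$

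The fractional structure allows us to pay for the margin by a relative change of $\lambda$. In this way a single polynomial certifies a lower bound for $(P)$.

**Definition 4.6** Let $\kappa>1$. A nonempty compact convex set $Y\subseteq\mathbb R^{n+1}$ is a *$\kappa$-envelope* of $g$ if
$$\min_{w\in Y}\ell_w(x)=g(x)\quad\text{and}\quad\max_{w\in Y}\ell_w(x)\le\kappa g(x)\qquad\text{for all }x\in F .$$

Such a set exists for some $\kappa$ whenever $F$ is a compact subset of the interior of $\operatorname{dom}(-g)$. Indeed, one then has $\min_Fg>0$, and one may take the convex hull of the compact set
$$\{(y^*,y^{*T}x+g(x)):x\in F,\ y^*\in\partial(-g)(x)\}.$$

**Theorem 4.7** There is an absolute constant $C_2$ with the following property. Let $\lambda<0$ and let $Y$ be a $\kappa$-envelope of $g$. Assume either that $(RC)$ holds, or that $f$ is lower semicontinuous, $X$ is closed and $F$ is bounded. Then the following assertions are equivalent:

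(i) $x\in X,\ h(x)\leqq0\ \Rightarrow\ f(x)/g(x)\ge\lambda$;

(ii) for every $\varepsilon\in(0,1)$ there is a polynomial certificate of level $\lambda/(1-\varepsilon)$ on $Y$ of degree at most
$$C_2\,n\log(2n)\max\Big\{1,\sqrt{\frac{\kappa-1}{\varepsilon}}\Big\}.$$

**Proof.** "$\Rightarrow$" Put $\lambda'=\lambda/(1-\varepsilon)$ and $\delta=\min\{1,\varepsilon/(2(\kappa-1))\}$. For $w\in Y+\delta(Y-Y)$ we have on $F$
$$\ell_w\ge(1-\delta(\kappa-1))g\ge(1-\varepsilon/2)g .$$
Consequently, on $F$,
$$f-\lambda'\ell_w\ \ge\ f-\lambda g+\frac{|\lambda'|\varepsilon}2\,g\ \ge\ \frac{|\lambda'|\varepsilon}2\,g .$$

Under $(RC)$, Lemma 4.2(b) applies. Under the other assumption, $F$ is compact and $g=\min_{w\in Y}\ell_w$ is continuous and positive on it, so Lemma 4.2(c) applies. In both cases the projection of $Z_{\lambda'}$ contains $Y+\delta(Y-Y)$, and Corollary 3.8 gives (ii).

"$\Leftarrow$" By Lemma 4.2(a), a certificate of level $\lambda'<0$ on $Y$ implies
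$$f\ge\max_{w\in Y}\lambda'\ell_w=\lambda'g\quad\text{on }F.$$
Take $\lambda'=\lambda/(1-\varepsilon)$ and let $\varepsilon$ tend to $0$. $\square$

For a $\kappa$-envelope $Y$ this suggests the dual problems
$$(D_d)\qquad\sup\{\lambda<0:\text{there is a polynomial certificate of level }\lambda\text{ on }Y\text{ of degree at most }d\}.$$
The dual used in [2] for $\lambda<0$ is of inf-sup type. By contrast, $(D_d)$ is a semi-infinite maximization problem in finitely many variables, and each of its feasible points gives a lower bound for $v(P)$.

**Corollary 4.8** Let $Y$ and the data be as in Theorem 4.7, and let $-\infty<v(P)<0$. If $d\ge C_2n\log(2n)$ and
$$\varepsilon_d=(\kappa-1)\Big(\frac{C_2n\log(2n)}d\Big)^2<1,$$
then
$$\frac{v(P)}{1-\varepsilon_d}\le v(D_d)\le v(P).$$

**Proof.** For the left inequality, apply Theorem 4.7 with $\lambda=v(P)$ and $\varepsilon=\varepsilon_d$. The right inequality was shown in the second part of its proof. $\square$

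## 5 Two special cases

The first special case shows that the degrees in Theorems 4.3 and 4.7 cannot be lowered by more than a factor $O(\log n)$, even for a constant numerator and affine constraints. The quadrature argument is classical (compare [4]).

**Theorem 5.1** Let $n\ge5$, $\kappa>1$ and $\varepsilon\in(0,1)$, and suppose that $\delta=\varepsilon/(\kappa-1)\le1/256$. There is a problem $(P)$ with real-valued $g$ which satisfies $(\widetilde{CQ})$, has $v(P)=-1$, and has the following properties.

(a) For a certain $\kappa$-envelope $Y$, every polynomial certificate of level $-1/(1-\varepsilon)$ on $Y$ has degree at least $n/(16\sqrt\delta)$.

(b) For a certain compact convex set $Y'$ with $Y'+\delta(Y'-Y')\subseteq E$, every polynomial certificate of level $-1$ on $Y'$ has degree at least $n/(16\sqrt\delta)$.

**Proof.** Choose unit vectors $a_1,\dots,a_m$ such that
$$R=\max\{|x|:a_i^Tx\le1,\ i=1,\dots,m\}\le\frac{1+3\delta}{1+2\delta}.$$
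Put $c=(\kappa+1)/(\kappa-1)$ and
$$X=\mathbb R^n,\qquad f\equiv1-c,\qquad g(x)=c-|x|,\qquad h_i(x)=a_i^Tx-1/R .$$
Then $(\widetilde{CQ})$ holds and $\max_F|x|=1$, so $v(P)=-1$.

The set $Y=\{|y^*|\le1\}\times\{c\}$ is contained in $E$ and is a $\kappa$-envelope. The set $Y'=\{|y^*|\le1/(1+2\delta)\}\times\{c\}$ satisfies $Y'+\delta(Y'-Y')=Y$.

For $\mu>0$, the relation $((y^*,c),x^*,q)\in Z_{-\mu}$ means that
$$x^*=0,\qquad q\geqq0,\qquad\sum_iq_ia_i=\mu y^*,\qquad\sum_iq_i\le R(\mu c-c+1).$$
Take a polynomial certificate of degree $d$.

- In case (a) we have $\mu=1/(1-\varepsilon)$ and $\mu c-c+1=\mu(1+2\delta)$. We put $p(y)=q(y,c)/\mu$.
- In case (b) we have $\mu=1$. We put $p(y)=(1+2\delta)\,q(y/(1+2\delta),c)$.

In both cases the components $p_i$ are polynomials of degree at most $d$ such that, for $|y|\le1$,
$$p_i(y)\ge0,\qquad\sum_ip_i(y)a_i=y,\qquad\sum_ip_i(y)\le1+3\delta.\tag{6}$$
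In particular $d\ge1$.

Let $j=\lceil d/2\rceil+1$, and let $\tau>0$ be the largest zero of the orthogonal polynomial of degree $j$ for the weight $(1-t^2)^{(n-3)/2}$ on $[-1,1]$. Let $\sigma$ be the uniform probability measure on the unit sphere.

On the sphere, the average of $p_i$ over the rotations fixing $a_i$ is a polynomial of degree at most $d$ in $t=a_i^Ty$, nonnegative on $[-1,1]$. Gauss quadrature with $j$ nodes has positive weights and is exact up to degree $2j-1\ge d+1$ [16, Section 3.4]. Hence
$$\int p_i(y)\,a_i^Ty\,d\sigma\le\tau\int p_i\,d\sigma .$$
Summing over $i$ and using (6), we get $1\le\tau(1+3\delta)$. Thus $1-\tau^2\le6\delta$.

Put $\nu=(n-2)/2$. By the recurrence for the Gegenbauer polynomials [16, Section 4.7], $\tau$ is an eigenvalue of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $b_1,\dots,b_{j-1}>0$, where
$$4b_k^2=1-\frac{\nu(\nu-1)}{(k+\nu)(k+\nu-1)}.$$
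Since $\tau\le2\max_kb_k$ and $2(j-1+\nu)\le d+n$, it follows that
$$6\delta\ge1-\tau^2\ge\frac{(n-2)(n-4)}{(d+n)^2}\ge\frac{3n^2}{25(d+n)^2}.$$
Therefore $d\ge n/(8\sqrt\delta)-n\ge n/(16\sqrt\delta)$. $\square$

The second special case is one fixed problem with two variables and two constraints. It shows that the margin, the relative interior and the loss in $\lambda$ cannot be omitted from the results of Section 4. Let $X=[-1,1]\times\mathbb R$ and
$$f(x)=x_2-2,\qquad g(x)=2-x_1^2,$$
$$h_1(x)=\max\{x_1,0\}^2-x_2,\qquad h_2(x)=\max\{-x_1,0\}^2-x_2 .$$
Here $(\widetilde{CQ})$ holds and $v(P)=-1$. For $w_t=((2t,0),2+t^2)\in E$ we have $\ell_{w_t}(x)=g(x)+(x_1-t)^2$. So $Y=\operatorname{co}\{w_t:|t|\le1\}$ is a $5$-envelope.

**Theorem 5.2** This problem has no continuous certificate of level $-1$ on $Y$. For $0<\varepsilon\le1/32$, every polynomial certificate of level $-1/(1-\varepsilon)$ on $Y$ has degree at least $1/(23\sqrt\varepsilon)$.

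**Proof.** Take a certificate of level $-\mu$ with $\mu\ge1$, and write $q_i(t)=q_i(w_t)$. By Lemma 4.2(a),
$$f+\mu\ell_{w_t}+q_1(t)h_1+q_2(t)h_2\ge0\quad\text{on }X .$$
The coefficient of $x_2$ must vanish, so $q_1+q_2=1$. Evaluating at $x=(t,0)$ gives
$$t^2q_2(t)\le2(\mu-1)\quad(t\ge0),\qquad t^2q_1(t)\le2(\mu-1)\quad(t\le0).$$
For $\mu=1$ this forces $q_1(t)=1$ for $t>0$ and $q_1(t)=0$ for $t<0$, which excludes continuity.

Now let $\mu=1/(1-\varepsilon)\le1+2\varepsilon$ and $t_0=4\sqrt\varepsilon\le1/\sqrt2$. The same inequalities give $q_1(t_0)-q_1(-t_0)\ge1/2$.

If the certificate has degree $d$, then $q_1-1/2$ is a polynomial of degree at most $2d$ in $t$, bounded by $1/2$ in modulus on $[-1,1]$. Bernstein's inequality yields
$$|q_1'(t)|\le\frac d{\sqrt{1-t^2}}\le\sqrt2\,d\quad\text{for }|t|\le t_0 .$$
Hence $1/2\le8\sqrt{2\varepsilon}\,d$, and the bound follows. $\square$

## 6 Conclusions

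Under the hypotheses of [2], the separate multipliers in the Farkas-type theorem for negative levels can be assembled into one analytic map on the relative interior of $\operatorname{epi}((-g)^*)$. On each compact convex subset with margin $\varepsilon$, they can be assembled into one polynomial of degree $O(n\log(2n)/\sqrt\varepsilon)$. For denominators having a $\kappa$-envelope, this yields dual maximization problems with relative gap $O((\kappa-1)n^2\log^2(2n)/d^2)$. These results concern the existence and the degree of certificates, not the cost of finding them.

The dependence on $\varepsilon$ is optimal. We do not know whether the factor $\log(2n)$ can be removed.

## References

[1] Bertsimas, D., Iancu, D.A., Parrilo, P.A. (2011): *A hierarchy of near-optimal policies for multistage adaptive optimization*, IEEE Transactions on Automatic Control 56, pp. 2809–2824.

[2] Boţ, R.I., Hodrea, I.B., Wanka, G. (2006): *Farkas-type results for fractional programming problems*, Preprint 2006-11, Chemnitz University of Technology.

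[3] Dai, F., Prymak, A. (2022): *Optimal polynomial meshes exist on any multivariate convex domain*, arXiv:2205.14111.

[4] de Klerk, E., Laurent, M. (2022): *Convergence analysis of a Lasserre hierarchy of upper bounds for polynomial minimization on the sphere*, Mathematical Programming 193, pp. 665–685.

[5] Dinh, N., Nghia, T.T.A., Vallet, G. (2010): *A closedness condition and its applications to DC programs with convex constraints*, Optimization 59, pp. 541–560.

[6] Figiel, T., Tomczak-Jaegermann, N. (1979): *Projections onto Hilbertian subspaces of Banach spaces*, Israel Journal of Mathematics 33, pp. 155–171.

[7] Higgins, B.L., Berry, D.W., Bartlett, S.D., Mitchell, M.W., Wiseman, H.M., Pryde, G.J. (2009): *Demonstrating Heisenberg-limited unambiguous phase estimation without adaptive measurements*, New Journal of Physics 11, 073023.

[8] Jordan, S.P. (2005): *Fast quantum algorithm for numerical gradient estimation*, Physical Review Letters 95, 050501.

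[9] Ledoux, M. (2001): *The concentration of measure phenomenon*, American Mathematical Society, Providence.

[10] Lewis, D.R. (1979): *Ellipsoids defined by Banach ideal norms*, Mathematika 26, pp. 18–29.

[11] Pisier, G. (1989): *The volume of convex bodies and Banach space geometry*, Cambridge University Press, Cambridge.

[12] Rockafellar, R.T. (1970): *Convex analysis*, Princeton University Press, Princeton.

[13] Sukumar, N. (2004): *Construction of polygonal interpolants: a maximum entropy approach*, International Journal for Numerical Methods in Engineering 61, pp. 2159–2181.

[14] Sun, X.K., Chai, Y., Zeng, J. (2014): *Farkas-type results for constrained fractional programming with DC functions*, Optimization Letters 8, pp. 2299–2313.

[15] Sun, X., Long, X.-J., Tang, L. (2020): *Regularity conditions and Farkas-type results for systems with fractional functions*, RAIRO Operations Research 54, pp. 1369–1384.

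[16] Szegő, G. (1975): *Orthogonal polynomials*, fourth edition, American Mathematical Society, Providence.

[17] Warren, J., Schaefer, S., Hirani, A.N., Desbrun, M. (2007): *Barycentric coordinates for convex sets*, Advances in Computational Mathematics 27, pp. 319–338.

[18] Winter, M., Baumbach, T. (2026): *Rational barycentric coordinates and low degree adjoints*, arXiv:2611.02110.

[19] Zhang, X.H., Cheng, C.Z. (2009): *Some Farkas-type results for fractional programming problems with DC functions*, Nonlinear Analysis: Real World Applications 10, pp. 1679–1690.
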